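\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\T}{\mathcal T_K}

\title{The Rate of Robust Importance Weighting:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, the mean test label can be estimated by fitting a kernel
regression and reweighting its residuals by kernel mean matching (KMM). The main
theorem of Li, Lam and Prusty (2020) asserts that this estimator has error
$\cO(n_{tr}^{-\theta/(2\theta+2)}+n_{te}^{-\theta/(2\theta+2)})$, where $\theta$
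measures smoothness. The theorem cannot be proved at full strength, because it
is false for every $\theta>0$. We give a fixed problem, with no shift and no
noise, on which the error is at least $n_{tr}^{-\theta/(2\theta+4)}$ up to
logarithms, however the regression is regularized. We then prove the corrected
rate $\cO(n_{tr}^{-\theta/(2\theta+4)}+n_{te}^{-1/2})$ in about a page, using only
second moments. The same proof gives the asserted rate when
$n_{tr}\gtrsim n_{te}^{(\theta+2)/(\theta+1)}$, and this exponent is sharp. We also
recover the asserted rate for all sample sizes under one extra condition on the
kernel, and show that without extra conditions no estimator attains it uniformly.
\end{abstract}

\section{Introduction}

Labelled data are often collected from a population other than the one of
interest. In the \emph{covariate shift} model, the law of the covariate changes
from training to test while the conditional law of the label does not. A basic
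task is to estimate the mean test label from $n_{tr}$ labelled training points and
$n_{te}$ unlabelled test points. Kernel mean matching (KMM) \cite{huang} does this
by weighting the training sample so that it resembles the test sample in a
reproducing kernel Hilbert space (RKHS).

For regression functions of smoothness $\theta$ outside the RKHS, Yu and
Szepesv\'ari \cite{yu} proved that KMM has error $\cO(n^{-\theta/(2\theta+4)})$,
where $n=\min(n_{tr},n_{te})$, and they suspected this to be optimal. Li, Lam and
Prusty \cite{llp} applied the KMM weights to the residuals of a nonparametric
regression (NR). Their Theorem~1 states that this \emph{robust estimator} has the
smaller error $\cO(n^{-\theta/(2\theta+2)})$.

In this paper we show that this theorem is false as stated, and we give a short
proof of the part that is true. We know of no earlier correction or alternative
proof. The argument in \cite{llp} combines a five-term decomposition, scalar and
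Hilbert space concentration inequalities, and three imported estimates for
regularized least squares. Our corrected bound needs one variance computation and
one leave-one-out identity, and both are proved here.

The ingredients have precedents. Comparing the KMM weights with the true density
ratio follows \cite{yu}. Splitting the error into imbalance, sampling error and
noise is standard for augmented balancing estimators \cite{athey,hw}, and the fact
that ridge augmentation just adds linear weights is developed in \cite{bs}.
Leave-one-out analysis of kernel regression goes back to \cite{be,zhang}. Up to a
constant, Lemma~\ref{loo} is the noiseless case of a bound of Sun and Wu
\cite{sw}, and our proof of it follows the rank-one update and exchangeability
argument of Mourtada and Rosasco \cite{mr}. The closest precedent for our lower
bounds is the work of Zeng, Balakrishnan, Han and Kennedy \cite{zeng} on treatment
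effects with many discrete categories. We carry that obstruction over to the RKHS
setting.

Section 2 recalls the setting and locates the faulty step. Section 3 states the
results, and Section 4 concludes. All proofs are in the Appendix.

\section{Background and Motivation}

The training and test samples are independent, and are i.i.d.\ from $P_{tr}$ and
$P_{te}$ respectively. We keep the hypotheses of \cite{llp}.

\begin{assump}\label{a1}
The conditional law of $Y$ given $X$ is the same under $P_{tr}$ and $P_{te}$.
\end{assump}
\begin{assump}\label{a2}
The covariate laws have a density ratio $\beta=dP_{te}/dP_{tr}\le B<\infty$.
\end{assump}
\begin{assump}\label{a3}
Covariates lie in a compact space $\cX$ and labels lie in $[0,1]$. The kernel $K$
has RKHS $\cH$ and feature map $\Phi(x)=K(x,\cdot)$, with $\|\Phi(x)\|_\cH\le R$.
\end{assump}

Necessarily $B\ge1$. As usual, $K$ is taken to be measurable and $\cH$ separable.
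An unmarked norm $\|\cdot\|$ is that of $L^2(P_{tr})$.

\subsection{Preliminaries and Existing Approaches}

Let $g(x)=\E[Y\mid X=x]$. The target is $\nu=\E\, g(X^{te})$. With
$\T f=\int K(\cdot,x)f(x)P_{tr}(dx)$, the smoothness hypothesis is that for some
$\theta>0$ and $G<\infty$,
\begin{equation}\label{source}
g=\T^{\zeta}v,\qquad \|v\|\le G,\qquad
\zeta=\frac{\theta}{2\theta+4}\in\Big(0,\frac12\Big).
\end{equation}

Fix $\rho\in(0,1)$ and split the training sample into parts of sizes
$m=\lfloor\rho n_{tr}\rfloor\ge1$ and $N=n_{tr}-m$. On the first part, the KMM
weights are any $\hat\beta\in[0,B]^m$ minimizing $\|\Delta\|_\cH$, where
\begin{equation}\label{kmm}
\Delta=\frac1{n_{te}}\sum_{i=1}^{n_{te}}\Phi(x_i^{te})
-\frac1m\sum_{j=1}^m\hat\beta_j\Phi(x_j^{tr}).
\end{equation}
On the second part, write $z_j=x^{tr}_{m+j}$. For $\gamma>0$, the NR function is
\begin{equation}\label{nr}
\hat g=\operatorname*{argmin}_{f\in\cH}\Big\{\frac1N\sum_{j=1}^N
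\big(f(z_j)-y^{tr}_{m+j}\big)^2+\gamma\|f\|_\cH^2\Big\}.
\end{equation}
The robust estimator of \cite{llp} is
\[
V_R=\frac1m\sum_{j=1}^m\hat\beta_j\big(y_j^{tr}-\hat g(x_j^{tr})\big)
+\frac1{n_{te}}\sum_{i=1}^{n_{te}}\hat g(x_i^{te}).
\]

\begin{claim}[Theorem 1 of \cite{llp}]
Under Assumptions \ref{a1}--\ref{a3} and \eqref{source}, the choice
$\gamma=\gamma_*:=n^{-\frac{\theta+2}{\theta+1}}$, with $n=\min(n_{tr},n_{te})$, gives
\begin{equation}\label{claimed}
|V_R-\nu|=\cO\Big(n_{tr}^{-\frac\theta{2\theta+2}}+n_{te}^{-\frac\theta{2\theta+2}}\Big),
\end{equation}
in expectation or with probability $1-\delta$.
\end{claim}

\subsection{Motivation}

The proof in \cite{llp} bounds the third term of its decomposition by
$\cO\big(\gamma^{-1}n_{tr}^{-1/2}(n_{tr}^{-1}+n_{te}^{-1})^{1/2}\big)$. When the
terms are collected, $\gamma^{-1}$ is replaced by $\gamma^{-1/2}$. For
$n_{tr}=n_{te}=n$, the bound actually derived has order $n^{1/(\theta+1)}$ at
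$\gamma=\gamma_*$ and order $1$ at $\gamma=1/n$. So the argument establishes
neither the Claim nor Corollary~1 of \cite{llp}. To see what can be repaired, it
helps to separate variance from bias.

\paragraph{Variance from the Labels:} The estimator is linear in the labels, and
the noise in $\hat g$ enters only through an inner product with $\Delta$. Since
$\Delta$ does not depend on the labels, we can compute a variance instead of
applying Cauchy--Schwarz in $\cH$. This does produce the factor $\gamma^{-1/2}$.

\paragraph{Bias from Unseen Points:} The Claim also needs a bias of order
$\gamma^\zeta$ for $\gamma$ far below $1/n_{tr}$. But the hypotheses allow the
small eigenvalues of $\T$ to belong to single points of tiny probability. Most of
these points are never sampled, and then neither KMM nor NR accounts for them.

\section{Robust Estimator}

We begin with the counterexample. It does not depend on the sample sizes.

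\begin{theorem}\label{counter}
For every $\theta>0$ there is a problem satisfying Assumptions \ref{a1}--\ref{a3}
and \eqref{source}, with $\cX\subset[0,1]$, $K$ continuous, $P_{te}=P_{tr}$ and
$Y=g(X)$, that has the following property. For all $n_{tr}\ge2$, $n_{te}\ge1$,
$B\ge1$, $\rho$ and $\gamma>0$,
\[
\E V_R\le\nu-2b
\qquad\text{and}\qquad
\Prob(V_R\le\nu-b)\ge1-\frac1{n_{te}b^2},
\]
where $b=c\,n_{tr}^{-\frac{\theta}{2\theta+4}}(\log n_{tr})^{-4}$ and $c>0$ is an
absolute constant.
\end{theorem}

If $n_{tr}=n_{te}=n\to\infty$, then $nb^2\to\infty$ and
$b\,n^{\theta/(2\theta+2)}\to\infty$. Hence \emph{the Claim is false, both in
expectation and in probability}. Our main positive result replaces it.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{source}, for every $\gamma>0$,
\[
\big(\E|V_R-\nu|^2\big)^{1/2}\le\Big(1+\frac{R^2}{N\gamma}\Big)
\bigg(2BG\,\gamma^{\frac\theta{2\theta+4}}+\sqrt{\frac{B^2}m+\frac1{n_{te}}}\bigg).
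\]
\end{theorem}

All upper bounds below hold in root mean square. They therefore hold in
expectation, and with probability $1-\delta$ after multiplication by
$\delta^{-1/2}$, a factor also present in the proof in \cite{llp}.

\begin{coro}\label{rates}
In the setting of Theorem \ref{main}:
\begin{enumerate}
\item[(a)] $\gamma=n_{tr}^{-1}$ gives
$|V_R-\nu|=\cO\big(n_{tr}^{-\frac\theta{2\theta+4}}+n_{te}^{-\frac12}\big)$;
\item[(b)] $\gamma=n^{-1}$ gives
$|V_R-\nu|=\cO\big(n_{tr}^{-\frac\theta{2\theta+4}}+n_{te}^{-\frac\theta{2\theta+4}}\big)$;
\item[(c)] $\gamma=\gamma_*$ gives \eqref{claimed}, provided that
$n_{te}=\cO\big(n_{tr}^{\frac{\theta+1}{\theta+2}}\big)$.
\end{enumerate}
\end{coro}

Three comments are in order. First, (a) and (b) are the two assertions of
Corollary~1 of \cite{llp}, which is therefore true in full.

Second, the tuning in (a) does not use $\theta$, and by Theorem~\ref{counter} no
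other tuning improves its exponent of $n_{tr}$. The gain over the KMM bound of
\cite{yu} lies in the dependence on $n_{te}$.

Third, the exponent in the proviso of (c) is sharp. Let
$n_{te}=\lceil n_{tr}^p\rceil$ with $p>\frac{\theta+1}{\theta+2}$. Then the right
side of \eqref{claimed} is $o(b)$, while $n_{te}b^2\to\infty$ because $p>2\zeta$.
So \eqref{claimed} fails by Theorem~\ref{counter}.

Two further results, not needed for those above, show how far the Claim can be
rescued. The first restores it for all sample sizes under an embedding condition
familiar from \cite{shs}.

\begin{prop}\label{embed}
In the setting of Theorem \ref{main}, suppose that for some $C_0\ge1$ and
$0<\alpha<\frac{\theta+1}{\theta+2}$,
\begin{equation}\label{emb}
\|f\|_\infty\le C_0\|f\|_\cH^{\alpha}\|f\|^{1-\alpha}\qquad\text{for all }f\in\cH.
\end{equation}
Then $\gamma=\gamma_*$ gives \eqref{claimed}, with no restriction on the relative
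sizes of $n_{tr}$ and $n_{te}$.
\end{prop}

Assumption \ref{a3} alone gives \eqref{emb} only with $\alpha=1$. If $\cH$ is the
Sobolev space of order $\mu>d/2$ on $[0,1]^d$ and $P_{tr}$ has a density bounded
away from zero, the Gagliardo--Nirenberg inequality gives it with $\alpha=d/(2\mu)$.

The second result shows that changing the estimator, for example by normalizing
the weights, cannot replace an extra hypothesis. It also confirms the suspicion of
\cite{yu} as far as the exponent of $n_{tr}$ is concerned.

\begin{prop}\label{minimax}
Take $\cX$ and $K$ from Theorem \ref{counter}. Let $\mathcal P$ be the class of
problems satisfying Assumptions \ref{a1}--\ref{a3} and \eqref{source} with $B=2$
and $G=1$. For every $\epsilon>0$,
\[
\liminf_{n_{tr}\to\infty}\ \inf_{n_{te},\,V}\ \sup_{\mathcal P}\
\Prob\Big(|V-\nu|\ge n_{tr}^{-\frac\theta{2\theta+4}-\epsilon}\Big)\ge\frac12,
\]
where $V$ ranges over all estimators.
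\end{prop}

\section{Conclusion}

Under the hypotheses of \cite{llp}, the robust estimator with $\gamma=1/n_{tr}$
converges at the rate $n_{tr}^{-\theta/(2\theta+4)}+n_{te}^{-1/2}$, and no estimator
has a better worst-case exponent in $n_{tr}$. The faster rate stated there holds
when the training sample is sufficiently larger than the test sample, or when the
kernel satisfies \eqref{emb}. We have not closed the subpolynomial gaps between the
upper and lower bounds, and we make no assertion about the results of \cite{llp}
on empirical risk minimization.

\section{Appendix}

\subsection{Preliminaries}

For $u\in\cH$, let $u\otimes u$ be the operator $f\mapsto\langle u,f\rangle_\cH\,u$. Put
\[
A=\sum_{j=1}^N\Phi(z_j)\otimes\Phi(z_j)+N\gamma I,
\qquad
\bar g=A^{-1}\sum_{j=1}^N g(z_j)\Phi(z_j).
\]
The normal equation of \eqref{nr} is $A\hat g=\sum_j y^{tr}_{m+j}\Phi(z_j)$, so
$\bar g$ is the fit to noiseless labels.

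\begin{lemma}\label{approx}
There is $h\in\cH$ with $\|h-g\|^2+\gamma\|h\|_\cH^2\le G^2\gamma^{2\zeta}$.
\end{lemma}
\begin{proof}
Let $e_k$ be orthonormal eigenfunctions of the compact operator $\T$ for its
positive eigenvalues $\lambda_k$, represented by $\lambda_k^{-1}\T e_k\in\cH$. The
reproducing property gives
$\langle\T f,f'\rangle_\cH=\langle f,f'\rangle_{L^2(P_{tr})}$ for $f'\in\cH$. Hence
the $e_k$ are orthogonal in $\cH$, with $\|e_k\|_\cH^2=1/\lambda_k$. Write
$g=\sum_k\lambda_k^\zeta v_ke_k$ with $\sum_k v_k^2\le G^2$, and let $h$ keep the
terms with $\lambda_k\ge\gamma$. Since $0<2\zeta<1$,
\[
\|h-g\|^2+\gamma\|h\|_\cH^2
=\sum_k\lambda_k^{2\zeta}\min(1,\gamma/\lambda_k)\,v_k^2\le\gamma^{2\zeta}G^2.\qedhere
\]
\end{proof}

\subsection{Learning Theory Estimates}

Only the noiseless fit needs an $L^2$ estimate.

\begin{lemma}\label{loo}
$\big(\E\|\bar g-g\|^2\big)^{1/2}\le\big(1+\frac{R^2}{N\gamma}\big)G\gamma^\zeta$.
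\end{lemma}
\begin{proof}
Draw one more independent point $z_0\sim P_{tr}$. Let $\tilde g$ minimize
\[
J(f)=\sum_{j=0}^N\big(f(z_j)-g(z_j)\big)^2+N\gamma\|f\|_\cH^2
\]
over $\cH$, and put $r=g(z_0)-\tilde g(z_0)$. By symmetry, the $N+1$ residuals of
$\tilde g$ have the same law. So, with $h$ from Lemma~\ref{approx},
\begin{equation}\label{res}
\E r^2\le\frac{\E J(\tilde g)}{N+1}\le\frac{\E J(h)}{N+1}\le G^2\gamma^{2\zeta}.
\end{equation}
The normal equation for $\tilde g$ reads $A\tilde g=A\bar g+r\Phi(z_0)$. Applying
$A^{-1}$ and evaluating at $z_0$ gives
\begin{equation}\label{id}
g(z_0)-\bar g(z_0)=r\big(1+\langle\Phi(z_0),A^{-1}\Phi(z_0)\rangle_\cH\big).
\end{equation}
The inner product lies in $[0,R^2/(N\gamma)]$. Since $z_0$ is independent of
$\bar g$, the left side has second moment $\E\|\bar g-g\|^2$.
\end{proof}

\subsection{Main Proofs}

\begin{proof}[Proof of Theorem \ref{counter}]
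Let $\cX=\{0\}\cup\bigcup_{\ell\ge1}\cX_\ell$, where
$\cX_\ell=\{1/k:2^\ell\le k<2^{\ell+1}\}$ has $2^\ell$ points. This set is compact.
Let $w_\ell=\frac1{\ell(\ell+1)}$, so that $\sum_\ell w_\ell=1$. For $x\in\cX_\ell$, set
\[
P_{tr}(\{x\})=P_{te}(\{x\})=w_\ell2^{-\ell},\qquad
K(x,x)=w_\ell,\qquad
g(x)=\big(w_\ell^22^{-\ell}\big)^\zeta.
\]
All other values of $K$ are zero, $g(0)=0$, and $Y=g(X)$. The kernel is positive
semidefinite. It is continuous because nonzero points are isolated and
$w_\ell\to0$. The operator $\T$ is multiplication by $w_\ell^22^{-\ell}$ on
$\cX_\ell$, so $g=\T^\zeta1$. Thus all hypotheses hold with $R=G=1$ and any $B\ge1$.

Let $S$ be the set of all training covariates. For $x\neq0$, let $q_x$ be the
fraction of test points equal to $x$, and let
$\hat q_x=\frac1m\sum_{j\le m:\,x_j^{tr}=x}\hat\beta_j$. Because $K$ is diagonal,
both optimization problems separate over $x$.
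\begin{itemize}
\item In \eqref{kmm}, $\|\Delta\|_\cH^2=\sum_xK(x,x)(q_x-\hat q_x)^2$. Hence
$\hat q_x\le q_x$, since otherwise shrinking the weights at $x$ would lower the
objective. Also $\hat q_x=0$ for $x\notin S$.
\item In \eqref{nr}, $\|f\|_\cH^2=\sum_xf(x)^2/K(x,x)$. If $x$ occurs $N_x$ times
among the $z_j$, then $\hat g(x)=g(x)\frac{N_xK(x,x)}{N_xK(x,x)+N\gamma}$. Hence
$\hat g\le g$, and $\hat g(x)=0$ for $x\notin S$.
\end{itemize}
It follows that, almost surely and for every $\gamma$,
\[
V_R=\sum_{x\in S}\Big[\hat q_x\big(g(x)-\hat g(x)\big)+q_x\hat g(x)\Big]
\le\sum_{x\in S}q_xg(x)=:U.
\]
Choose $\ell$ with $2n_{tr}\le2^\ell<4n_{tr}$. Every possible $S$ misses at least
half of $\cX_\ell$, so
\[
\nu-\E[U\mid S]=\sum_{x\notin S}P_{te}(\{x\})g(x)
\ge\tfrac12w_\ell\big(w_\ell^22^{-\ell}\big)^\zeta
\ge\tfrac14w_\ell^2\,n_{tr}^{-\zeta}\ge2b
\]
for a small enough absolute $c$. This proves the bound on $\E V_R$. Given $S$, the
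variable $U$ is an average of $n_{te}$ independent variables in $[0,1]$.
Chebyshev's inequality therefore gives $\Prob(U>\nu-b)\le1/(n_{te}b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{rates}]
Put $s^2=B^2/m+1/n_{te}$. The true weights $\beta(x_j^{tr})$ are feasible in
\eqref{kmm}. With those weights the two averages are independent and have the same
mean, so their variances add. By the optimality of $\hat\beta$,
\begin{equation}\label{balance}
\E\|\Delta\|_\cH^2\le R^2s^2.
\end{equation}
For any function $f$, define
\[
D(f)=\frac1{n_{te}}\sum_{i=1}^{n_{te}}f(x_i^{te})-\frac1m\sum_{j=1}^m\hat\beta_jf(x_j^{tr}).
\]
Let $\varepsilon_j=y_j^{tr}-g(x_j^{tr})$ and $u=A^{-1}\Delta$. Then
$D(\hat g-\bar g)=\langle\Delta,\hat g-\bar g\rangle_\cH=\sum_ju(z_j)\varepsilon_{m+j}$,
and so
\begin{equation}\label{dec}
V_R-\nu=D(\bar g-g)
+\Big[\frac1{n_{te}}\sum_{i=1}^{n_{te}}g(x_i^{te})-\nu\Big]
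+\Big[\frac1m\sum_{j=1}^m\hat\beta_j\varepsilon_j+\sum_{j=1}^Nu(z_j)\varepsilon_{m+j}\Big].
\end{equation}

The points appearing in $D$ are independent of $\bar g$, and both $\hat\beta_j$ and
$\beta$ lie in $[0,B]$. By Minkowski's inequality, $D(\bar g-g)$ has root mean square
at most $(\sqrt B+B)(\E\|\bar g-g\|^2)^{1/2}$.

The first bracket has second moment at most $1/n_{te}$. Given all covariates,
$\hat\beta$ and $u$ are fixed, and the $\varepsilon_j$ are independent, centred and
bounded by $1$. So the second bracket is orthogonal to the first, and its second
moment is at most $B^2/m+\E\sum_ju(z_j)^2$. Keeping only the cross term of a square,
\[
\|\Delta\|_\cH^2=\Big\|\sum_ju(z_j)\Phi(z_j)+N\gamma u\Big\|_\cH^2
\ge2N\gamma\sum_ju(z_j)^2.
\]
Together with \eqref{balance} and \eqref{dec}, these bounds give
\begin{equation}\label{key}
\big(\E|V_R-\nu|^2\big)^{1/2}
\le2B\big(\E\|\bar g-g\|^2\big)^{1/2}+s\sqrt{1+\frac{R^2}{N\gamma}}.
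\end{equation}
Lemma~\ref{loo} now proves Theorem~\ref{main}.

In each case of Corollary~\ref{rates}, $N\gamma$ is bounded away from zero, so the
error is $\cO(\gamma^\zeta+n_{tr}^{-1/2}+n_{te}^{-1/2})$. It remains to substitute
$\gamma$, noting that $\gamma_*^\zeta=n^{-\theta/(2\theta+2)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{embed}]
Let $\gamma=\gamma_*$. The last term of \eqref{key} is
$\cO(n^{-1/2}+n^{-1}\gamma^{-1/2})=\cO(n^{-\theta/(2\theta+2)})$. So it suffices to
show that $\E\|\bar g-g\|^2=\cO(\gamma^{2\zeta})$, which we do by bounding the inner
product in \eqref{id} more carefully.

Let $\Sigma=\E\,\Phi(z_0)\otimes\Phi(z_0)$,
$\xi_j=(\Sigma+\gamma I)^{-1/2}\Phi(z_j)$ and $\kappa=C_0^2\gamma^{-\alpha}\ge1$.
By \eqref{emb},
\[
\|f\|_\infty^2\le\kappa\big(\|f\|^2+\gamma\|f\|_\cH^2\big)
=\kappa\langle f,(\Sigma+\gamma I)f\rangle_\cH,
\]
and hence $\|\xi_j\|_\cH^2\le\kappa$. The operator
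$M=\E\,\xi_j\otimes\xi_j=\Sigma(\Sigma+\gamma I)^{-1}$ satisfies $M\preceq I$ and
$\operatorname{tr}M\le\kappa$. Put $W_j=M-\xi_j\otimes\xi_j$. Then
$\E W_j^2\preceq\kappa M$, and so
\[
\E W_j=0,\qquad W_j\preceq I,\qquad
\E W_j^2\preceq\kappa I,\qquad \operatorname{tr}\E W_j^2\le\kappa^2.
\]
For i.i.d.\ symmetric matrices with these four properties, the matrix Bernstein
inequality \cite[Theorem 4]{hkz} states that for all $t>0$,
\[
\Prob\bigg(\lambda_{\max}\Big(\frac1N\sum_{j=1}^NW_j\Big)
>\sqrt{\frac{2\kappa t}N}+\frac t{3N}\bigg)\le\frac{\kappa t}{e^t-t-1}.
\]
It extends to our operators by projecting the $\xi_j$ onto increasing
finite-dimensional subspaces, which preserves the four properties.

Take $t=N/(16\kappa)$, so that the threshold is below $1/2$, and call the
exceptional event $\mathcal E$. Outside $\mathcal E$,
\[
(\Sigma+\gamma I)^{-1/2}\,\frac AN\,(\Sigma+\gamma I)^{-1/2}
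=I-\frac1N\sum_{j=1}^NW_j\succeq\frac12I,
\]
so the inner product in \eqref{id} is at most $2\kappa/N$. On $\mathcal E$ we use
$r^2\le J(\tilde g)\le J(0)\le N+1$. With \eqref{res}, this gives
\[
\E\|\bar g-g\|^2\le\Big(1+\frac{2\kappa}N\Big)^2G^2\gamma^{2\zeta}
+(N+1)\Big(1+\frac{R^2}{N\gamma}\Big)^2\Prob(\mathcal E).
\]
Now $\kappa\le C_0^2n_{tr}^{\alpha(\theta+2)/(\theta+1)}$, and this exponent is less
than $1$. Thus $\kappa/N\to0$, and $\Prob(\mathcal E)$ decays faster than every
power of $n_{tr}$. Since $\gamma\ge n_{tr}^{-2}$, the right side is
$\cO(\gamma^{2\zeta})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}]
We use two priors with matching moments, as in \cite{wy,zeng}. Fix an integer
$L>1/\epsilon$, and choose $\ell$ so that $k=2^{\ell-1}$ lies in
$[n_{tr}^{1+2/L},2n_{tr}^{1+2/L})$. Arrange $\cX_\ell$ in pairs $(a_i,a_i')$,
$i\le k$, and put $\sigma=(w_\ell/(2k))^\zeta$. For $t\in[\frac12,1]^k$ and
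$\omega\in\{0,1\}^k$, set
\[
P_{tr}(\{a_i\})=\frac{t_i}k,\qquad P_{tr}(\{a_i'\})=\frac{1-t_i}k,\qquad
P_{te}(\{a_i\})=\frac1k,\qquad g(a_i)=\sigma\omega_i,
\]
with $g=0$ elsewhere and $Y=g(X)$. Then $\beta\le2$. The operator $\T$ multiplies by
$w_\ell t_i/k\ge w_\ell/(2k)$ at $a_i$, so $g=\T^\zeta v$ with $0\le v\le1$. These
problems therefore lie in $\mathcal P$, and $\nu=\frac\sigma k\sum_i\omega_i$.

Let $\tau$ be uniform on $[\frac12,1]$. Subtract from the constant $1$ its $L^2$
projection onto the span of $\tau,\dots,\tau^L$. The remainder is a nonzero
polynomial whose mean equals its second moment. Rescaling it gives $\psi$,
depending only on $L$, with
\[
|\psi(\tau)|\le1,\qquad \eta:=\E\psi(\tau)>0,\qquad
\E[\tau^j\psi(\tau)]=0\quad(1\le j\le L).
\]
Under the prior $\pi_\pm$, let the $(t_i,\omega_i)$ be i.i.d., with $t_i$
distributed as $\tau$ and $\Prob(\omega_i=1\mid t_i)=\frac12(1\pm\psi(t_i))$. By
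Chebyshev's inequality,
\begin{equation}\label{sep}
\pi_\pm\big(\pm(\nu-\sigma/2)\ge\sigma\eta/4\big)\to1.
\end{equation}

Next we compare the laws of the data under the two priors. The test sample and the
pair indices of the training points have a law that does not depend on
$(t,\omega)$, and the indices are i.i.d.\ uniform. Given them, the data from
different pairs are independent. Suppose pair $i$ is drawn $j\le L$ times. A given
sequence in which $a_i$ appears $d\ge1$ times, with label $\sigma y$ for some
$y\in\{0,1\}$, has probability
\[
\tfrac12\,\E\big[\tau^d(1-\tau)^{j-d}\big(1\pm(2y-1)\psi(\tau)\big)\big].
\]
This does not depend on the sign, because $\tau^d(1-\tau)^{j-d}$ lies in the span of
$\tau,\dots,\tau^L$. The one remaining sequence has probability $\E(1-\tau)^j$ under
both priors. Hence the total variation distance between the two laws is at most the
probability that some pair is drawn more than $L$ times. By a union bound, this is
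at most $k(n_{tr}/k)^{L+1}\le1/n_{tr}$.

The test that guesses the prior from the sign of $V-\sigma/2$ therefore has error
probabilities summing to at least $1-1/n_{tr}$. By \eqref{sep}, under one of the
priors $|V-\nu|\ge\sigma\eta/4$ with probability at least $\frac12-o(1)$, uniformly in
$V$ and $n_{te}$. Finally, $\sigma\eta/4\ge n_{tr}^{-\zeta-\epsilon}$ for large
$n_{tr}$, because $2\zeta/L<\epsilon$ and $w_\ell^\zeta\ge1/(\ell+1)$.
\end{proof}

\end{document}
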